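\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypara}[1]{{\smallskip\noindent\bf #1}\hspace{0.1in}}

\begin{document}

\title{The Communication Cost of Auxiliary Networks in Federated Split Learning: Near-Tight Bounds for a Gaussian Convolutional Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated split learning (FSL) with an auxiliary network sends no gradients to the clients, and \texttt{CSE-FSL} also thins out the uploads of smashed data. What remains is the cost of aggregating the auxiliary network, which is discarded after training and can be much larger than the client-side model. We determine how far this cost can be reduced for a one-hidden-layer convolutional model with Gaussian inputs and a noisy scalar label. There are $N$ clients with $n$ samples each, a client-side filter with $d$ free parameters, and an unknown output layer with $k$ parameters. We prove a lower bound on the error of the filter for every interactive protocol, with separate upload and download budgets. Two simple protocols attain it with budgets larger by a logarithmic factor, given shared randomness, $n\ge2$, an upload budget of at least $d$, and an initial filter that has constant correlation with the true one. In particular, let $2\le n\le k$ and let each client send and receive $u$ bits, where $d\le u\le k$. Then the squared error exceeds that achievable with pooled data by a factor of order at least $\min\{N,k/n,k/u\}$, until it saturates at a constant. A polynomial loss can persist even when downloads are free. For $n\le k$ we also determine the end-to-end risk, under the same conditions.
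\end{abstract}

\section{Introduction}
Federated learning \cite{fedavg} trains a model on data that stay with the clients, each of which must hold the whole model. Split learning \cite{sl} moves the later layers to a server, and federated split learning (FSL) \cite{splitfed} trains the remaining client-side layers in parallel. Its cost is that activations, called smashed data, and their gradients cross the network for every mini-batch.

Han et al.\ \cite{han} remove the gradient traffic by training the client-side model through a local auxiliary network. The \texttt{CSE-FSL} method of Mu and Shen \cite{cse,csej} also keeps a single server-side model and uploads smashed data once every $h$ batches. Later work aligns the auxiliary network with the server \cite{sage}, uses zeroth-order client updates \cite{heron}, or compares auxiliary architectures experimentally \cite{ampere}. The auxiliary network, however, has its own traffic. Mu and Shen find that a larger $h$ does not pay off on F-EMNIST, and they attribute this to a large auxiliary network and small local datasets. Since that network is never deployed, one may hope to compress it heavily or not to aggregate it at all.

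Known lower bounds leave this hope open. Bounds for distributed estimation \cite{zdjw,bgmnw,bho} charge for the dimension of the parameter being estimated. Applied to a client-side model with $d$ parameters, they show no loss once each client may upload order $d$ bits, and they do not charge for downloads. Here the difficulty is the output layer, which is a nuisance parameter in the sense of Neyman and Scott \cite{ns}. The statistical cost of such a parameter is understood in related models when the data are pooled \cite{cz} and when every client has its own head \cite{dfht,nsxy}. The closest results under bit constraints that we know are those of Szab\'o et al.\ \cite{svz}, who find a transition between local and aggregated tests in non-interactive signal detection, and of Hadar et al.\ \cite{hlps}, who treat interactive estimation of a correlation by two parties.

This paper gives the trade-off, up to a logarithmic factor, for a Gaussian convolutional model with a constant-correlation initial filter. The lower bound covers any number of clients and rounds, with or without gradient feedback. It exceeds the bounds just mentioned by a factor that can be polynomial in the size of the output layer. The upper bound needs two samples per client, shared randomness, and enough bits to upload the client-side model. It shows that one of two designs is then nearly optimal: keep the auxiliary networks private, or aggregate a random low-dimensional part of them.

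The main step of the proof deals with the fact that nobody, including the server, knows the output layer. An integration by parts removes that layer from the score of the client-side model. It leaves inner products between each client's data and a \emph{sum} over the other clients. The entropy power inequality then shows that the entire transcript reveals no more bits about this sum than one client may upload.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} gives the protocols and the bounds, and Section~\ref{sec:load} draws their consequences. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} concludes.

\section{Federated Split Learning with Auxiliary Networks}
\label{sec:model}
We first fix the learning problem and the class of protocols, and then describe the cost that motivates them. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which we also denote by $c$ and $C$.

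\subsection{Learning Problem}
We use a convolutional network with non-overlapping patches; see \cite{du} for the centralized study of its linear version. An input $X\in\R^{k\times(d+1)}$ has one patch in each row. The client-side model is a unit filter $b=(b_0,\dots,b_d)$, and the smashed data are $\sigma(Xb)\in\R^k$, with $\sigma$ applied entrywise. The output layer, or head, is $a\in\R^k$. A fully connected auxiliary network therefore has $k$ parameters.

\begin{Assumption}\label{a:data}
The dataset $D_i$ of client $i\in\{1,\dots,N\}$ consists of $n$ samples $(X,y)$ with
\[
y=\ip{a}{\sigma(Xb)}+\eps .
\]
The entries of $X$ and the noise $\eps$ are standard normal, independently within and across all samples.
\end{Assumption}
\begin{Assumption}\label{a:act}
The known activation $\sigma$ is $1$-Lipschitz. For standard normal $Z$, $\E\sigma(Z)=0$ and $\lambda:=\E\sigma'(Z)\ge1/2$.
\end{Assumption}
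\begin{Assumption}\label{a:par}
The unknown parameters satisfy $1/2\le\|a\|\le2$, $\|b\|=1$ and $b_0\ge1/2$.
\end{Assumption}

Assumption~\ref{a:act} covers the identity, $\tanh$ and the centered ReLU. Assumption~\ref{a:par} says that the initial filter $e_0=(1,0,\dots,0)$ has constant correlation with $b$. This strengthens the lower bounds, but it is a real restriction on the upper bounds.

\subsection{Protocols}
Each client has a link to the server, which holds no data. All parties share a random string and have unlimited computation and storage. Given the shared string, the bits exchanged so far on a link determine whether that link is closed and, if not, which end speaks next. A client's bit depends on its dataset and the history of its own link. The server sees all links, and chooses its own bits and the next link to use. When all links are closed, it outputs a unit filter $\hat b$ and a head $\hat a$.

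A \emph{$(u,v)$-protocol} is one in which every client always uploads at most $u$ bits and downloads at most $v$ bits over the whole of training. The budgets are integers, and a broadcast counts for each client that reads it. We write $v=\infty$ when any finite download is allowed. SplitFed and \texttt{CSE-FSL}, run at finite precision with any compression or client selection, are protocols of this kind. Define the client-side error and the end-to-end excess risk by
\begin{align*}
\mathcal E(u,v)&=\inf\,\sup_{a,b}\ \E\|\hat b-b\|^2,\\
\mathcal R(u,v)&=\inf\,\sup_{a,b}\ \E\big(\ip{\hat a}{\sigma(X\hat b)}-\ip{a}{\sigma(Xb)}\big)^2,
\end{align*}
where the infima are over $(u,v)$-protocols and $X$ is a fresh input.

\subsection{The Remaining Communication Cost}
Table~I of \cite{cse} lists the F-EMNIST load of \texttt{CSE-FSL} for $h=1,2,4,5$. To the reported precision, the four values equal $11.00+17.16/h$ GB. The constant term is the exchange of models, which no choice of $h$ affects. The storage column of that table implies about $0.57$ million auxiliary parameters and about $0.02$ million client-side parameters. Nearly all of the remaining load thus comes from the auxiliary network. In our model the corresponding exchange costs order $k+d$ numbers in each direction, and the question is whether the term $k$ is needed.

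\section{Near-Optimal Aggregation of Auxiliary Networks}
\label{sec:main}
We describe two protocols and then state the matching bounds.

\subsection{Private and Partly Aggregated Auxiliary Networks}
Both protocols rest on Stein's identity $\E[yX]=\lambda ab^\top$. Their ingredients are known: products of independent local averages are used in \cite{dfht,nsxy}, and shared random projections in \cite{act,svz}.

\mypara{Step 1: local auxiliary network.} Client $i$ splits its samples into two halves, whose sizes differ by at most one. Let $Y_i$ and $Y_i'$ be the averages of $yX$ over the halves. The client's auxiliary network is $a_i=Y_ie_0\in\R^k$.

\mypara{Step 2: partial aggregation.} The \emph{private} protocol skips this step. The \emph{aggregated} protocol has integer parameters $q\le\rho\le\min\{k,Nq\}$. It uses a shared, uniformly random $R\in\R^{k\times\rho}$ with orthonormal columns. The coordinates $1,\dots,\rho$ are dealt to the clients cyclically, in blocks of $q$. Client $i$ uploads its $q$ coordinates of $R^\top a_i$. The server averages the values received for each coordinate and obtains $w\in\R^\rho$.

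\mypara{Step 3: client-side update.} In the private protocol, client $i$ uploads $T_i=Y_i'^\top a_i\in\R^{d+1}$. In the aggregated protocol, $T_i=Y_i'^\top Rw$ reaches the server in one of two ways. Either the client downloads $w$ and uploads $T_i$, or it downloads nothing and uploads the $\rho(d+1)$ entries of $R^\top Y_i'$.

\mypara{Step 4: output.} The server sets $T=\frac1N\sum_iT_i$ and $\hat b=T/\|T\|$, or $\hat b=e_0$ if $T=0$.

\subsection{Error Analysis}
Assumptions~\ref{a:data}--\ref{a:par} hold throughout. Define
\begin{equation}\label{eq:m}
r=\min\Big\{k,\ v+\frac ud\Big\},\qquad
m=\min\Big\{k,\ \ n+r,\ \ n+\frac{Nn}{k}\min\{r,u\}\Big\}.
\end{equation}
One can read $m$ as the number of coordinates of the head that are put to use on each client's data. Local samples supply $n$ of them. The link can carry $r$ more, and the last entry limits how many the system can learn in the first place.

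\begin{Proposition}\label{p:lower}
For all $N,n,k,d,u\ge1$ and $0\le v\le\infty$,
\[
\mathcal E(u,v)\ \gtrsim\ \min\Big\{1,\ \frac{d}{Nn}\cdot\frac km\Big\}.
\]
\end{Proposition}

Let $\ell=\lceil C\log(Nnkd)\rceil$, for a sufficiently large $C$, be the number of bits per transmitted number.

\begin{Proposition}\label{p:upper}
Let $n\ge2$ and $u\ge d$. One of the two protocols uploads at most $5u$ numbers and downloads at most $2v$ numbers per client, and shows that
\[
\mathcal E(5\ell u,2\ell v)\ \lesssim\ \min\Big\{1,\ \frac{d}{Nn}\cdot\frac km\Big\},
\]
where $m$ is computed from $(u,v)$.
\end{Proposition}

Multiplying both budgets by $\ell$ multiplies $m$ by at most $\ell$. Hence $\mathcal E(u,v)$ is determined within a factor $O(\ell)$ whenever $n\ge2$ and $u\ge5\ell d$. This includes the range $Nn\ll k$, in which the filter may be learnable although the head is not.

\begin{Proposition}\label{p:risk}
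Let $2\le n\le k$ and $u\ge d$. Then
\[
\mathcal R(6\ell u,2\ell v)\ \lesssim\
\min\Big\{1,\ \frac{k^2}{Nn\min\{k,u\}}+\frac{dk}{Nn(n+r)}\Big\}
\ \lesssim\ \mathcal R(u,v).
\]
\end{Proposition}

The first fraction is the familiar cost of estimating $k$ parameters with $u$ bits per client \cite{zdjw,bho}. The second comes from Proposition~\ref{p:lower}.

\section{Communication Load}
\label{sec:load}
Table~\ref{tab} evaluates \eqref{eq:m} for several designs. In this section we assume $2\le n\le k$ and $d\le k$, ignore the factor $\ell$, and consider errors well below saturation.

\begin{table}[h]
\centering
\caption{The client-side error has order $dk/(Nnm)$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Design & Budgets & Order of $m$\\ \hline
Private auxiliary networks & $u=d$, $v=0$ & $n$\\
No download & $d\le u\le kd$, $v=0$ & $n+(u/d)\min\{1,Nn/k\}$\\
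Equal budgets & $d\le u=v\le k$ & $n+u\min\{1,Nn/k\}$\\
Free download & $d\le u\le k$, $v=\infty$ & $\min\{k,\ n(1+Nu/k)\}$\\
Full aggregation or more & $u,v\ge k$ & $\min\{k,Nn\}$\\ \hline
\end{tabular}
\end{table}

\subsection{Client-Side Model}
One exchange of the full auxiliary network is already as good as any larger amount of communication. Dividing the last row of the table by the third shows that equal budgets $u\le k$ inflate the error by the factor
\[
\min\{N,\ k/n,\ k/u\}.
\]
Clients with $n\asymp k$ samples can therefore keep their auxiliary networks private at no loss in order. When there are many clients and $n\ll k$, every factor saved in traffic is paid in error, until private networks become optimal. Gradient feedback and additional rounds do not change this. Within our model, the two causes named in \cite{cse} thus constrain all protocols.

Free downloads do not remove the cost. By the fourth row, a total upload of $j$ auxiliary networks improves on private networks only by a factor of order at most $1+j$. For example, $N=k$ and $n=u=k^{1/4}\ge d$ give an error of order $\sqrt k$ times that of full aggregation. In general, for $n\ll k\le Nn$, the rate $d/(Nn)$ is attainable exactly when
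\[
v+u/d\gtrsim k\qquad\text{and}\qquad Nu\gtrsim k^2/n .
\]

\subsection{Complete Model}
For end-to-end prediction, the error of the head hides part of the error of the filter. By Proposition~\ref{p:risk}, the unconstrained rate $k/(Nn)$ is attainable exactly when $u\gtrsim k$ and $n+v+u/d\gtrsim d$. Take $u\asymp k$, as in one model exchange of \texttt{CSE-FSL}. The download can then be reduced from order $k$ to order $d$, the size of the client-side model. If $n+k/d\ll d$, it cannot be reduced further.

\section{Proofs}
\label{sec:proofs}
Our lower bounds are bounds on Bayes risks, under priors that do not depend on the protocol. We may therefore fix the shared random string when proving them. Let $\Pi$ be the record of the whole execution and $\Pi_i$ the bit string on link $i$. Mutual information is in nats, and $\mathsf h$ denotes differential entropy.

\subsection{Tools}
We use two published inequalities.

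\emph{The van Trees inequality} \cite{gl}. Let $\theta$ have the product squared-cosine density on a cube in $\R^p$ of half-side $1/(2\sqrt p)$. The Fisher information of this prior has trace $4\pi^2p^2$. Suppose that a finite-valued observation has probabilities that are differentiable and Lipschitz in $\theta$, and that its Fisher information has trace $J(\theta)$. Then every estimator satisfies
\begin{equation}\label{eq:vt}
\E\|\hat\theta-\theta\|^2\ge\frac{p^2}{\E J(\theta)+4\pi^2p^2}.
\end{equation}
Applying it to transcripts follows \cite{bho}.

\emph{The entropy power inequality}, in Lieb's form \cite{dct}. For independent random vectors $g_l\in\R^k$ with finite entropies and second moments, and weights with $\sum_lt_l^2=1$,
\begin{equation}\label{eq:epi}
\mathsf h\Big(\sum_lt_lg_l\Big)\ge\sum_lt_l^2\,\mathsf h(g_l).
\end{equation}

Let $A_i(\pi_i)$ be the set of datasets on which client $i$ sends the upload bits of $\pi_i$ when it receives the download bits of $\pi_i$. Parts (a) and (b) below are standard properties of protocols.

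\begin{Lemma}\label{l:rect}
(a) Let $V,V'$ be independent, with $D_i$ a function of $V$ and all other datasets functions of $V'$. Given either $\Pi_i$ or $\Pi$, the variables $V,V'$ are independent, and $V$ has its prior law conditioned on $D_i\in A_i(\Pi_i)$. Moreover, $I(V;\Pi)\le u\ln2$ and $I(V';\Pi_i)\le v\ln2$.

(b) Let $V_1,\dots,V_N$ be independent, with $D_l$ a function of $V_l$. They remain independent given $\Pi$. For centered square-integrable vectors $f_l=f_l(V_l)$,
\[
\E\Big\|\sum_l\E[f_l\mid\Pi]\Big\|^2=\sum_l\E\big\|\E[f_l\mid\Pi]\big\|^2 .
\]

(c) In the setting of (b), let each $g_l=g_l(V_l)$ be standard Gaussian in $\R^k$, and let $\sum_lt_l^2=1$. Then $I(\sum_lt_lg_l;\Pi)\le u\ln2$.
\end{Lemma}
\begin{IEEEproof}
For a record $\pi$ consistent with the server's rule, $\{\Pi=\pi\}=\bigcap_l\{D_l\in A_l(\pi_l)\}$. Take the union over records with a given $\pi_i$. This shows that $\{\Pi_i=\pi_i\}$ is the intersection of $\{D_i\in A_i(\pi_i)\}$ with an event about the other datasets. All claims about conditional laws follow.

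Given $V'$, the record is determined by the bits of client $i$, so it takes at most $2^u$ values. By independence, $I(V;\Pi)\le I(V;\Pi\mid V')\le u\ln2$. Given $V$, the string $\Pi_i$ takes at most $2^v$ values, which gives the other bound.

For the identity in (b), reveal the record one bit at a time. A bit from the server changes no conditional law, and a bit from client $l$ changes only that of $V_l$. The martingales formed by the conditional means of the $f_l$ start at zero and never move at the same step. Hence they are orthogonal.

For (c), apply \eqref{eq:epi} given each value of $\Pi$. Unconditionally, $\sum_lt_lg_l$ and all $g_l$ have the same entropy. Thus $I(\sum_lt_lg_l;\Pi)\le\sum_lt_l^2I(g_l;\Pi)\le u\ln2$.
\end{IEEEproof}

The next lemma limits what a transcript reveals about inner products. For $d=1$ it is closely related to the bound for correlation estimation in \cite{hlps}. We give a direct proof by the Gaussian maximum-entropy bound.

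\begin{Lemma}\label{l:ip}
Let $g$ be a standard Gaussian vector and $G$ a standard Gaussian matrix with $d$ columns. Suppose that they are independent, and also conditionally independent given a finite-valued $\Xi$. For every fixed matrix $M$ of compatible shape,
\[
\E\big\|\E[G\mid\Xi]^\top Mg\big\|^2\le2\|M\|_{\rm op}^2\big(d\,I(g;\Xi)+I(G;\Xi)\big).
\]
\end{Lemma}
\begin{IEEEproof}
Pad $g$ or $G$ with independent Gaussian rows, and $M$ with zeros, so that $M$ is $K\times K$. The left side is convex in $M$, and every contraction is a convex combination of orthogonal matrices. After scaling $M$ and rotating $g$, we may therefore take $M=I$.

Put $\mu=\E[G\mid\Xi]$, $\Sigma=\E[gg^\top\mid\Xi]$ and $\Gamma=\frac1d\E[(G-\mu)(G-\mu)^\top\mid\Xi]$. Conditional independence gives $\mu^\top g=\E[G^\top g\mid\Xi,g]$, and hence
\[
dK=\E\|G^\top g\|^2=\E\|\mu^\top g\|^2+d\,\E\operatorname{tr}(\Sigma\Gamma).
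\]
The maximum-entropy bound gives $\E\ln\det\Sigma\ge-2I(g;\Xi)$. Applied to each column of $G$, with subadditivity of entropy and concavity of $\ln\det$, it gives $\E\ln\det\Gamma\ge-2I(G;\Xi)/d$. The eigenvalues of $\Sigma\Gamma$ are positive and $x\ge1+\ln x$, so
\[
\E\operatorname{tr}(\Sigma\Gamma)\ge K+\E\ln\det(\Sigma\Gamma)\ge K-2I(g;\Xi)-2I(G;\Xi)/d .
\]
Substituting this in the previous display proves the claim.
\end{IEEEproof}

Finally, a standard Brownian coupling lets us replace activations by Gaussians.

\begin{Lemma}\label{l:couple}
There is a pair $(z,\tilde z)$ of standard normal variables with $\E[\tilde z\mid z]=\sigma(z)$. In particular, $\E\sigma(z)^2\le1$.
\end{Lemma}
\begin{IEEEproof}
Let $\beta,\beta'$ be independent Brownian motions and $z=\beta_1$. The Clark--Ocone formula gives $\sigma(z)=\int_0^1H_t\,d\beta_t$ with $H_t=\E[\sigma'(\beta_1)\mid\beta_t]\in[-1,1]$. Put $\tilde z=\sigma(z)+\int_0^1(1-H_t^2)^{1/2}d\beta_t'$. It is standard normal by L\'evy's characterization, and the last integral has mean zero given $\beta$.
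\end{IEEEproof}

\subsection{Information about the Client-Side Model}
Fix a unit vector $b$ and draw $a\sim\mathcal N(0,I_k/k)$. Let the columns of $O\in\R^{(d+1)\times d}$ be an orthonormal basis of $b^\perp$. For sample $j$ of client $i$, put
\[
z_{ij}=X_{ij}b,\qquad W_{ij}=X_{ij}O,\qquad s_{ij}=\sigma(z_{ij}),\qquad\Lambda_{ij}=\operatorname{diag}\sigma'(z_{ij}).
\]
The variables $a$, $z_{ij}$, $W_{ij}$ and $\eps_{ij}$ are independent, and all but $a$ are standard Gaussian. Dropping an index denotes the collection over that index. In particular, $W_i\in\R^{nk\times d}$ stacks the $W_{ij}$, and $D_i$ is equivalent to $(z_i,W_i,y_i)$. Define
\[
M_i=[\,\eps_{i1}\Lambda_{i1},\dots,\eps_{in}\Lambda_{in}\,]^\top\in\R^{nk\times k},\qquad
\xi=\sum_iW_i^\top M_ia,\qquad U_i=\sum_j\eps_{ij}s_{ij}.
\]
Then $\|M_i\|_{\rm op}\le\|\eps_i\|$. The vector $\xi$ is the score of the full data with respect to $b$, in the tangent directions $O$. The vector $U=\sum_iU_i$ is the score with respect to $a$.

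\begin{Lemma}\label{l:fisher}
Every $(u,v)$-protocol satisfies
\begin{align}
\E\big\|\E[\xi\mid\Pi,a]\big\|^2&\le\frac{3Nnd}{k}\,m_1, & m_1&:=\min\{k,n+r\},\label{eq:J1}\\
\E\big\|\E[\xi\mid\Pi]\big\|^2&\le\frac{6Nnd}{k}\,m_2, & m_2&:=n+\frac{Nn}{k}\min\{r,u\}.\label{eq:J2}
\end{align}
\end{Lemma}
\begin{IEEEproof}
Let $\mathcal F=(a,z,\eps)$ and $\bar W_i=\E[W_i\mid\Pi,\mathcal F]$. By Lemma~\ref{l:rect}(a), $\bar W_i$ is the Gaussian mean of the set of $W_i$ for which $D_i\in A_i(\Pi_i)$. It thus depends only on $(\Pi_i,z_i,y_i)$. The same lemma gives
\begin{equation}\label{eq:same}
\bar W_i=\E[W_i\mid\Pi_i,\mathcal G]
\end{equation}
for every function $\mathcal G$ of $\mathcal F$ that determines $(z_i,y_i)$. Given $\mathcal F$, the inputs $W_i$ are independent. So for $\mathcal F$-measurable vectors $x_i$, Lemma~\ref{l:rect}(b) and Jensen's inequality give
\begin{equation}\label{eq:orth}
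\E\Big\|\E\Big[\sum_iW_i^\top M_ix_i\,\Big|\,\Pi,\mathcal F\Big]\Big\|^2=\sum_i\E\|\bar W_i^\top M_ix_i\|^2,
\qquad
\E\|\bar W_i^\top M_ix_i\|^2\le d\,\E\big[\|\eps_i\|^2\|x_i\|^2\big].
\end{equation}

\emph{Proof of \eqref{eq:J1}.} By Jensen's inequality and \eqref{eq:orth}, the left side is at most $\sum_i\E\|\bar W_i^\top M_ia\|^2\le Nnd$. This suffices when $m_1=k$. Otherwise $n<k$ and $m_1=n+v+u/d$.

Condition on $\mathcal G=(z_i,y_i,\eps_i)$, which reveals the $n$ numbers $\ip{a}{s_{ij}}$. Let $P$ be the projection onto the span of $s_{i1},\dots,s_{in}$, and let $Q$ be an orthonormal basis matrix of its complement. Then
\[
a=Pa+k^{-1/2}Qg,
\]
where $Pa$ is fixed and $g$ is conditionally standard Gaussian. Apply Lemma~\ref{l:rect}(a) with $V=W_i$ and with $V'$ consisting of $a$ and the other datasets. By \eqref{eq:same} and Lemma~\ref{l:ip} with $\Xi=\Pi_i$,
\[
\E\big[\|\bar W_i^\top M_iQg\|^2\mid\mathcal G\big]\le2\ln2\,\|\eps_i\|^2(dv+u).
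\]
Unconditionally, \eqref{eq:orth} gives $\E\|\bar W_i^\top M_iPa\|^2\le dn\cdot n/k$. Therefore
\[
\E\|\bar W_i^\top M_ia\|^2\le\frac{2dn^2}{k}+\frac{4\ln2\cdot n(dv+u)}{k}\le\frac{3nd}{k}\,m_1 .
\]
Summing over $i$ proves \eqref{eq:J1}.

\emph{Proof of \eqref{eq:J2}: removing the head.} Given all the data $D$, the head has the Gaussian density
\[
p(a)\propto\exp\Big(-\frac k2\|a\|^2-\frac12\sum_{i,j}\big(y_{ij}-\ip{a}{s_{ij}}\big)^2\Big),\qquad\nabla\ln p(a)=-ka+U .
\]
Write $\xi=F(a)^\top a$, where $F(a)=\sum_{i,j}(y_{ij}-\ip{a}{s_{ij}})\Lambda_{ij}W_{ij}$. The columns of $F$ are affine vector fields, and their divergences are the entries of $-\sum_{i,j}W_{ij}^\top\Lambda_{ij}s_{ij}$. Integration by parts yields
\[
k\,\E[\xi\mid D]=\E\Big[F^\top U-\sum_{i,j}W_{ij}^\top\Lambda_{ij}s_{ij}\,\Big|\,D\Big]=\E[\xi_{\rm loc}+\xi_{\rm cross}\mid D],
\]
where, with $U_{-i}=\sum_{l\ne i}U_l$,
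\[
\xi_{\rm loc}=\sum_{i,j}W_{ij}^\top\Lambda_{ij}(\eps_{ij}U_i-s_{ij}),\qquad
\xi_{\rm cross}=\sum_iW_i^\top M_iU_{-i}.
\]
The record $\Pi$ is a function of $D$. Jensen's inequality and \eqref{eq:orth} now give
\begin{equation}\label{eq:split}
k^2\,\E\big\|\E[\xi\mid\Pi]\big\|^2\le2\,\E\|\xi_{\rm loc}\|^2+2\sum_i\E\|\bar W_i^\top M_iU_{-i}\|^2 .
\end{equation}

\emph{The local term.} The $s_{ij}$ are independent and centered, with $\E\|s_{ij}\|^2\le k$. Since
\[
\eps_{ij}U_i-s_{ij}=(\eps_{ij}^2-1)s_{ij}+\sum_{j'\ne j}\eps_{ij}\eps_{ij'}s_{ij'},
\]
this vector has second moment at most $(n+1)k$. Averaging first over the independent $W_{ij}$, we obtain
\begin{equation}\label{eq:loc}
\E\|\xi_{\rm loc}\|^2\le Nn\cdot d(n+1)k\le2Nn^2dk .
\end{equation}

\emph{The cross term.} It vanishes if $N=1$, so let $N\ge2$. Attach to every entry of every $z_{lj}$ a variable as in Lemma~\ref{l:couple}, using fresh randomness each time, and call the resulting vectors $\tilde z_{lj}$. Put $\tilde U_l=\sum_j\eps_{lj}\tilde z_{lj}$ and $\tilde U_{-i}=\sum_{l\ne i}\tilde U_l$. Given the original variables, $\tilde U_{-i}$ has mean $U_{-i}$. Hence
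\[
\E\|\bar W_i^\top M_iU_{-i}\|^2\le\E\|\bar W_i^\top M_i\tilde U_{-i}\|^2 .
\]
Now condition on $\mathcal G=(a,\eps,z_i)$. The inputs $V_i=W_i$ and $V_l=(z_l,\tilde z_l,W_l)$, $l\ne i$, are independent, and each determines its client's dataset. The vectors $g_l=\tilde U_l/\|\eps_l\|$, $l\ne i$, are standard Gaussian. With $\|\eps_{-i}\|^2=\sum_{l\ne i}\|\eps_l\|^2$, so is
\[
g=\frac{\tilde U_{-i}}{\|\eps_{-i}\|}=\sum_{l\ne i}\frac{\|\eps_l\|}{\|\eps_{-i}\|}\,g_l .
\]
Under this conditional law, Lemma~\ref{l:rect}(c) gives $I(g;\Pi_i)\le I(g;\Pi)\le u\ln2$. Lemma~\ref{l:rect}(a) gives $I(g;\Pi_i)\le v\ln2$ and $I(W_i;\Pi_i)\le u\ln2$, and shows that $g$ and $W_i$ are independent given $\Pi_i$. Apply Lemma~\ref{l:ip} with \eqref{eq:same}, and average over $\mathcal G$. Since $\E[\|\eps_i\|^2\|\eps_{-i}\|^2]\le Nn^2$,
\[
\E\|\bar W_i^\top M_iU_{-i}\|^2\le2\ln2\cdot Nn^2\big(d\min\{u,v\}+u\big)\le3Nn^2d\,\min\{u,\ v+u/d\}.
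\]
By \eqref{eq:orth}, the left side is also at most $Nn^2dk$. It is therefore at most $3Nn^2d\min\{r,u\}$. Inserting this and \eqref{eq:loc} into \eqref{eq:split} proves \eqref{eq:J2}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{p:lower}}
Let $b(\theta)=(\sqrt{1-\|\theta\|^2},\theta)$, where $\theta\in\R^d$ has the prior of \eqref{eq:vt} centered at zero. Then $\|\theta\|\le1/2$, so $b(\theta)$ is admissible. The last $d$ coordinates of $\hat b$ estimate $\theta$ with error at most $\|\hat b-b\|$. The Jacobian of $b(\theta)$ has range $b^\perp$ and squared operator norm at most $4/3$.

Because $\sigma$ is Lipschitz and $Xb$ has a density, dominated convergence allows us to differentiate the probability of a record under the integral, and the derivative is bounded. The score of $\Pi$ is thus the conditional mean, given $\Pi$, of the score of the full data. The trace of its Fisher information is at most $4/3$ times the second moment of the conditional mean of $\xi$. This holds both for fixed $a$ and when $a$ is integrated out.

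Let $\mathcal A=\{1/2\le\|a\|\le2\}$. Under $\mathcal N(0,I_k/k)$ we have $\Pr(\mathcal A)\ge c$ and $\Pr(\mathcal A^c)\le2e^{-ck}$ for all $k$. Apply \eqref{eq:vt} for each $a\in\mathcal A$, and average over the Gaussian law conditioned on $\mathcal A$. Jensen's inequality and \eqref{eq:J1} give
\begin{equation}\label{eq:first}
\mathcal E(u,v)\ge\frac{d^2}{4Nndm_1/(k\Pr(\mathcal A))+4\pi^2d^2}\gtrsim\min\Big\{1,\frac{dk}{Nnm_1}\Big\}.
\end{equation}
Since $m=\min\{m_1,m_2\}$, it remains to treat $m_2<m_1$. In that case $Nn\min\{r,u\}<kr$, which implies $Nn<k^2$ because $u\ge1$ and $r\le k$. Apply \eqref{eq:vt} with $a$ integrated out under the unconditioned Gaussian law. The loss is at most $4$, so \eqref{eq:J2} gives
\[
\mathcal E(u,v)\ge\frac{d^2}{8Nndm_2/k+4\pi^2d^2}-8e^{-ck}.
\]
The fraction has order $\min\{1,dk/(Nnm_2)\}\ge k^{-2}$. It is therefore at least twice the subtracted term when $k$ exceeds an absolute constant $k_0$. For $k\le k_0$ we have $m_1\le k_0\le k_0m$, and \eqref{eq:first} suffices. \hfill$\blacksquare$

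\subsection{Proof of Proposition~\ref{p:upper}}
The error is always at most $4$, so it is enough to prove the bound $dk/(Nnm)$. We first let the parties send real numbers. The label is a centered $\sqrt5$-Lipschitz function of $(X,\eps)$, so its moments of each fixed order are bounded. By the Cauchy--Schwarz inequality, for every fixed matrix $H$,
\begin{equation}\label{eq:mom}
\E\big(y\ip{H}{X}\big)^4\lesssim\|H\|_F^4 .
\end{equation}
The triangle inequality gives, for every $\gamma>0$,
\begin{equation}\label{eq:norm}
\|\hat b-b\|\le2\|T-\gamma b\|/\gamma .
\end{equation}

\emph{Private protocol.} Here $\E T_i=\gamma b$ with $\gamma=\lambda^2b_0\|a\|^2\ge1/32$. By \eqref{eq:mom} and the independence of the two halves,
\[
\E\|T_i-\gamma b\|^2\lesssim\frac dn\E\|a_i\|^2+\operatorname{Var}\ip{a}{a_i}\lesssim\frac dn\Big(1+\frac kn\Big).
\]
The $T_i$ are independent, so the error is $O(dk/(Nn\min\{n,k\}))$. This proves the bound when $m\le9n$, with $d+1\le2u$ uploaded numbers.

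\emph{Aggregated protocol.} Let $m>9n$, so that $n<k$. Put
\[
m'=\min\Big\{r,\frac{Nn}{k}\min\{r,u\}\Big\},\qquad\rho=\lfloor\min\{r,Nu\}\rfloor,\qquad q=\min\{\rho,u\}.
\]
Then $m'\ge m-n\ge8m/9>16$ and $m'\le\min\{r,Nu\}$. Hence $\rho\ge m'/2\ge8$, $q\ge\min\{r,u\}/2$ and $Nq\ge\rho$. If $\rho\le2v$, use the first option of Step~3. Otherwise $\rho\le2u/d$, and the second option uploads at most $4u$ numbers. With Step~2, at most $5u$ numbers go up and at most $2v$ come down.

Condition on $R$, and put $\psi=\|R^\top a\|^2$ and $\tau=\rho/(Nqn)$. We have $\E w=\lambda b_0R^\top a$. Each coordinate is reported by at least $\lfloor Nq/\rho\rfloor\ge Nq/(2\rho)$ clients. So for fixed $t\in\R^\rho$ we can write $\ip{t}{w}=\sum_i\ip{Rt^{(i)}}{a_i}$ with $\sum_i\|t^{(i)}\|^2\le2\rho\|t\|^2/(Nq)$. Independent centered variables satisfy $\E(\sum_jZ_j)^4\le3(\sum_j(\E Z_j^4)^{1/2})^2$. Together with \eqref{eq:mom}, this gives
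\begin{equation}\label{eq:w}
\E\ip{t}{w-\E w}^4\lesssim\tau^2\|t\|^4,\qquad\E\|w-\E w\|^2\lesssim\rho\tau .
\end{equation}
Let $\gamma=\lambda\ip{R^\top a}{w}$, whose mean is at least $\psi/8$. By \eqref{eq:w} and Markov's inequality, $\Pr(\gamma<\psi/16)\lesssim\tau^2/\psi^2$. The second halves are independent of $w$, so $\E[\|T-\gamma b\|^2\mid w]\lesssim d\|w\|^2/(Nn)$. Using \eqref{eq:norm} on the event $\gamma\ge\psi/16$, we get
\[
\E\big[\|\hat b-b\|^2\mid R\big]\lesssim\frac{\tau^2}{\psi^2}+\frac{d}{Nn}\cdot\frac{\psi+\rho\tau}{\psi^2}.
\]
The ratio $\psi/\|a\|^2$ has the law $\mathrm{Beta}(\rho/2,(k-\rho)/2)$, or equals $1$ if $\rho=k$. Its first two inverse moments are $\frac{k-2}{\rho-2}$ and $\frac{(k-2)(k-4)}{(\rho-2)(\rho-4)}$. Since $\rho\ge8$,
\[
\E\|\hat b-b\|^2\lesssim\frac{k^2}{(Nnq)^2}+\frac{dk}{Nn\rho}+\frac{dk^2}{(Nn)^2q}
\lesssim\frac{dk}{Nn}\Big(\frac1\rho+\frac{k}{Nnq}\Big)\lesssim\frac{dk}{Nnm}.
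\]

\emph{Finite precision.} Clip every transmitted number $x$ to $[-L,L]$, for an integer $L$, and round it to a multiple of $1/L$. This takes $O(\log L)$ bits and changes $x$ by at most $(1+x^2)/L$. The entries of $Y_i$ and $Y_i'$ have bounded moments of each fixed order, and $T$ is bilinear in them. Hence the change in $T$ has second moment at most $C(kd)^C/L^2$, uniformly in $R$. Apply \eqref{eq:norm} with the same $\gamma$ and the same event as before. Since $\E\psi^{-2}\lesssim k^2$, the error bound grows by $O((kd)^{C+2}/L^2)$. This is $O(1/(Nn))$ when $L$ is a sufficiently large fixed power of $Nnkd$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{p:risk}}
\emph{Lower bound.} The $L^2$ projection of $\ip{a}{\sigma(Xb)}$ onto linear functions of $X$ is $\lambda\ip{ab^\top}{X}$. The excess risk is therefore at least $\frac14\|\hat a\hat b^\top-ab^\top\|_F^2$. Replacing $\hat a\hat b^\top$ by a nearest admissible product at most doubles this distance. On the admissible set, $(a,b)$ is a Lipschitz function of $H=ab^\top$. Indeed, $b$ is the direction of $H^\top He_0$, a vector of norm at least $1/8$, and $a=Hb$. So $\mathcal R(u,v)$ is at least a constant times the minimax error of either parameter. Proposition~\ref{p:lower} and $m\le n+r$ give the second fraction.

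For the first fraction, fix $b$ and give $a$ the prior of \eqref{eq:vt} centered at a unit vector. The score of the full data is $U$. Condition on $(a,\eps)$ and define $g_l$ for every client as in the proof of Lemma~\ref{l:fisher}. Then $\E[U_l\mid\Pi]=\|\eps_l\|\,\E[g_l\mid\Pi]$ and
\[
\E\big\|\E[g_l\mid\Pi]\big\|^2\le\min\{k,\ 2I(g_l;\Pi)\}\le2\min\{k,u\}.
\]
Here we used Lemma~\ref{l:ip} with $G=g_l^\top$ and an independent scalar $g$, followed by Lemma~\ref{l:rect}(a). By Lemma~\ref{l:rect}(b), $J(a)\le2Nn\min\{k,u\}$, and \eqref{eq:vt} gives the claim.

\emph{Upper bound.} Put $q=\min\{k,u\}$. If $k^2>Nnq$, output $\hat a=0$. Otherwise $Nq\ge k$ and $\frac{Nn}{k}\min\{r,u\}\ge r$, so $m=\min\{k,n+r\}\ge(n+r)/2$. Obtain $\hat b$ from Proposition~\ref{p:upper}. Also run Step~2 with $\rho=k$ and $R=I$, which costs at most $u$ more numbers, and set $\hat a=w/(\lambda\max\{\hat b_0,1/2\})$. By \eqref{eq:w}, with rounding handled as before,
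\[
\E\|\hat a-a\|^2\lesssim\frac{k^2}{Nnq}+\E\|\hat b-b\|^2 .
\]
The patches are independent, and $\sigma$ is centered and $1$-Lipschitz. The excess risk is thus at most $2\|\hat a-a\|^2+2\|a\|^2\|\hat b-b\|^2$, which completes the proof. \hfill$\blacksquare$

\section{Conclusion}
\label{sec:conc}
For a Gaussian convolutional model, we have bounded how much of the auxiliary network's traffic any FSL protocol can save. Clients with at least as many samples as auxiliary parameters need not aggregate that network to learn the client-side model at the best rate. When there are many clients with far fewer samples, the best rate requires a per-client budget of the order of one auxiliary network, and one exchange suffices. The bounds match up to a logarithmic factor when $n\ge2$, the client-side model fits in the upload budget, randomness is shared, and the initial filter has constant correlation with the true one. Removing the logarithm, matching the lower bound from a random initial filter, and treating several output classes or deeper heads remain open.

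\end{document}
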